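# Minimax Testing for Linearity of a Monotone Link in Single-Index Models with Many Covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how small a departure from linearity can be detected in a single-index model with $n$ observations and $p$ regression parameters. The index is bounded, and the link has Hölder smoothness $s>5/4$ and slope bounded away from zero. For normal errors with unknown, bounded variance, we construct a randomized test from least squares fits that controls its level in finite samples. For every fixed design with $p/n$ below a small constant, it detects a total squared departure of order $n^{1/(4s+1)}+\sqrt p+\sum_i(h_i/\log n)^s$, where the $h_i$ are the leverages. If $p\le n^{1-a}$ for some fixed $a>0$, this order is optimal, logarithm included, in the worst case over designs with leverages at most $4p/n$. A version for homoscedastic non-normal errors attains the bound without the logarithmic gain, under moment and leverage conditions.

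*Key words and phrases:* Adaptive Neyman test, leverage, minimax separation rate, nonadditivity, single-index model.

## 1. Introduction

A single-index model (SIM) passes a linear predictor through an unknown link, and the first question to ask is whether the link is needed. We consider the SIM

$$Y_i=\eta(\beta_0+\boldsymbol\beta^T\boldsymbol X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $\boldsymbol X_i$ are fixed and the errors are independent, with mean zero and unknown variance $\sigma^2$. The null hypothesis is the linear model. The number $p$ of regression parameters may grow with $n$.

Tests of this hypothesis usually compare residuals with fitted values. Tukey (1949) and Ramsey (1969) added powers of the fitted values to the regression, and Milliken and Graybill (1970) showed that such tests are exact under normality. Li, Peng, Dong, and Tong (2014) ordered the residuals by an estimated index and applied the adaptive Neyman test of Fan (1996) and Fan and Huang (2001). They gave the null limit for fixed $p$, using $\sqrt n$-consistent estimators of the index and the variance, and studied power by simulation. Optimal power is well understood when the index is known; see Spokoiny (1996), Ingster and Suslina (2003), Baraud, Huet, and Laurent (2003), and Guerre and Lavergne (2005).

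Several methods address many covariates. Guo, Wang, and Zhu (2016) used dimension reduction. Tan and Zhu (2019) and Hu, Li, and Xia (2026) obtained limit theory for $p$ growing more slowly than $n^{1/3}$. Shah and Bühlmann (2018) and Tan, Tang, and Zhu (2026) treated sparse models, and Liang et al. (to appear) used sample splitting. Sawaya, Uematsu, and Imaizumi (2024) estimated a monotone link at a logarithmic rate for Gaussian covariates with $p$ proportional to $n$.

To our knowledge, the smallest detectable nonlinearity has not been determined when the index is unknown and $p$ grows. We determine it for normal errors, a bounded index, and links of smoothness $s>5/4$ with slope bounded away from zero. Let $R$ be the Euclidean distance from the mean vector to the linear model. For $2\le p\le n^{1-a}$, in the worst case over designs with leverages at most $4p/n$, the detection boundary is

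$$R^2\asymp n^{1/(4s+1)}+\sqrt p+n\Big(\frac{p}{n\log n}\Big)^s.\tag{1.2}$$

The first term is the rate for a known index. The other two are the price of not knowing it. As $p$ grows, both are of smaller order than $p\sigma^2$, the squared error of the least squares fit. The upper bound needs no sparsity, no distributional or linearity condition on the covariates, and no estimator of $\boldsymbol\beta$, which need not be identifiable.

Section 2 constructs the test and gives its level and power. Section 3 establishes (1.2). Section 4 treats non-normal errors, and Section 5 applies the results to two-way tables. Section 6 contains some remarks, and the proofs are in the Appendix.

## 2. Testing Procedure

### 2.1. Notation and conditions

Write $Y=\mu+\varepsilon\in\mathbb R^n$. Let $V$ be the column space of the design, including the constant vector, and let $p=\dim V$. We write $P_S$ for the orthogonal projection on a subspace $S$, and put

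$$H=P_V,\qquad h_i=H_{ii},\qquad L=H\mu,\qquad r=\mu-L,\qquad R=\|r\|.$$

Functions act on vectors coordinatewise, and $1_Bx$ is $x$ with its coordinates outside $B$ set to zero. For $b>0$ and $k=\lceil b\rceil-1$, the Hölder norm $\|f\|_b$ is the largest of $\|f\|_\infty,\dots,\|f^{(k)}\|_\infty$ and the $(b-k)$-Hölder constant of $f^{(k)}$.

We test $H_0:\mu\in V$, with $\sigma>0$ arbitrary. Fix $s>5/4$, $K\ge2$, and error probabilities $\alpha,\alpha'>0$ with $\alpha+\alpha'<1$. We use the following conditions, of which the first two describe the alternatives.

**C1.** $\mu=\eta(u)$ for some $u\in V\cap[0,1]^n$, and $0<\sigma\le K$.

**C2.** On $[0,1]$, $|\eta'|\ge1/K$ and $\|\eta'\|_{s-1}\le K$.

**C3.** $\varepsilon\sim N(0,\sigma^2I_n)$.

C1 fixes the scale of the index. Section 5 shows that the lower bound on the slope in C2 cannot be dropped.

### 2.2. A two-stage Neyman statistic

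The construction starts from the inverse link. Suppose $\eta$ is increasing, and let $\psi$ extend $\eta^{-1}$ to the line with $\psi'\ge c>0$. Since $\psi(\mu)=u\in V$ and $r\perp V$,

$$-\langle r,\psi(L)\rangle=\langle\mu-L,\psi(\mu)-\psi(L)\rangle\ge cR^2.\tag{2.1}$$

So for every design the lack of fit correlates with a smooth function of $L$. A similar use of monotonicity underlies the algorithm of Kalai and Sastry (2009).

The difficulty is that $L$ is observed with an error that may be much larger than $R$. We use two independent copies of the fit. The first stage adds functions of one copy to the regression. The second stage tests what remains against functions of the other copy, one frequency scale at a time.

Let $\mathcal T_j$ be the real trigonometric polynomials of period $4K$ and degree at most $2^j$. For a tuning constant $t>0$, frequency scale $j$ uses only the observations in

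$$I_j=\{i:4^jh_i\le t\}.$$

Suppose we have a subspace $\mathcal E\perp V$ of dimension $\nu$, and two estimators $\hat f,\tilde f\in\mathbb R^n$ of $f(L)$, each linear in $f$. Put

$$F_j=\{1_{I_j}\hat f:f\in\mathcal T_j\},\qquad \tilde F_j=\{1_{I_j}\tilde f:f\in\mathcal T_j\}.$$

For integers $0\le j\le J\le\frac12\log_2n$, define

$$S_J=P_{\mathcal E}(F_0+\dots+F_J),\qquad \mathcal E_J=\mathcal E\cap S_J^\perp,\qquad S_{J,j}=P_{\mathcal E_J}\tilde F_j.\tag{2.2}$$

Then $\dim S_J\le6\cdot2^J$ and $\dim S_{J,j}\le3\cdot2^j$. For $S=S_J$ or $S=S_{J,j}$, with $d=\dim S$, the statistic is

$$T(S)=\nu\|P_SY\|^2/\|P_{\mathcal E}Y\|^2.$$

Spaces with $d\in\{0,\nu\}$ are ignored. Given an integer $J_0$, we assign the levels

$$\alpha(S_J)=\frac{\alpha}{8(1+|J-J_0|)^2},\qquad \alpha(S_{J,j})=\frac{\alpha(S_J)}{(1+j)^2}.\tag{2.3}$$

Their sum is less than $\alpha$.

### 2.3. Two copies of the fit

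Assume C3 and $4p<n$. Independently of the data, draw a uniformly distributed orthonormal $3p$-frame in $V^\perp$. It defines isometries $U_1,U_2,U_3:V\to V^\perp$ with orthogonal ranges. Let $\mathcal E$ be the orthogonal complement of these ranges in $V^\perp$, so that $\nu=n-4p$. With $U_k^*:\mathbb R^n\to V$ the adjoints, put

$$Z=HY+U_1^*Y+\mathrm i\sqrt2\,U_2^*Y,\qquad \tilde Z=HY-U_1^*Y+\mathrm i\sqrt2\,U_3^*Y,$$

and take $\hat f=\operatorname{Re}f(Z)$ and $\tilde f=\operatorname{Re}f(\tilde Z)$.

Adding and subtracting noise is a standard splitting device (Rasines and Young (2023)), and imaginary noise removes smoothing bias (Stefanski (1989)). Here the noise is taken from the residuals, so $\sigma$ need not be estimated.

The test rejects $H_0$ if, for some $S$, the ratio $T(S)/\nu$ exceeds the upper $\alpha(S)$ quantile of the $\mathrm{Beta}(d/2,(\nu-d)/2)$ law. This is a multiple $F$ test as in Baraud, Huet, and Laurent (2003), but with data-dependent spaces.

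### 2.4. Level and power

Define

$$Q(t)=n^{1/(4s+1)}+\sqrt p+\sum_{i=1}^n\Big(\frac{h_i}{t}\Big)^s,\qquad J_*(t)=\Big\lceil\frac1{2s}\log_2\frac n{Q(t)}\Big\rceil.$$

**Theorem 1.** *Under C3, for every design with $4p<n$ and all $t$ and $J_0$, the test has level at most $\alpha$.*

**Theorem 2.** *Assume C1–C3, and let $t=c_0\log n$ with $0<c_0\le c_*(s,K)$, where $c_*$ is a positive constant that is continuous in $s$. There are $c_1,C_1,n_0>0$, depending only on $(s,K,\alpha,\alpha',c_0)$, such that for $n\ge n_0$ and every design with $p\le c_1n$, the test has power at least $1-\alpha'$ in each of the following cases:*

*(i) $J_0=J_*(t)$ and $R^2\ge C_1Q(t)$;*

*(ii) $J_0=0$ and $R^2\ge C_1Q(t)\sqrt{\log\log n}$.*

By (ii), a single test adapts to all $s$ in a given compact subset of $(5/4,\infty)$. Since $h_i\le1$, a mean squared departure $R^2/n$ of order $(\log n)^{-s}$ is detectable for every design with $p\le c_1n$, however unbalanced.

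## 3. The Minimax Rate

Let $Q^*(V)$ be the infimum of the numbers $x>0$ for which, under C3, some possibly randomized test has level $\alpha$ and power at least $1-\alpha'$ against all alternatives satisfying C1, C2 and $R^2\ge x$. Let $\mathcal D(n,p)$ be the class of designs with $\dim V\le p$ and $\max_ih_i\le4p/n$.

**Theorem 3.** *Fix $a\in(0,1)$. For all large $n$ and all $2\le p\le n^{1-a}$,*

$$\sup_{V\in\mathcal D(n,p)}Q^*(V)\asymp n^{1/(4s+1)}+\sqrt p+n\Big(\frac p{n\log n}\Big)^s,$$

*with constants depending only on $(s,K,\alpha,\alpha',a)$.*

There are three regimes. The known-index rate is attainable throughout $\mathcal D(n,p)$ if and only if $p=O(n^{2/(4s+1)})$. The rate is then $\sqrt p$, until $p$ reaches the order $n^{(2s-2)/(2s-1)}(\log n)^{2s/(2s-1)}$. Beyond that point, oscillations of the link are confounded with error variance and the third term dominates. For $s=2$ the transitions are at $n^{2/9}$ and $n^{2/3}(\log n)^{4/3}$.

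The proof also bears on variance estimation. In the third regime it gives two asymptotically indistinguishable mixtures of SIMs whose error variances differ by order $\{p/(n\log n)\}^s$. Hence, if $n^{1-1/(2s)}\log n\ll p\le n^{1-a}$, there are designs in $\mathcal D(n,p)$ on which no estimator of $\sigma^2$ is uniformly $\sqrt n$-consistent. The statistic of Li et al. (2014) is built on such an estimator.

## 4. Non-Normal Errors

Let $q=\lfloor s\rfloor$ and $N=2q+1$. We replace C3 by the following condition.

**C4.** The errors are independent with mean zero and common variance $\sigma^2$, and $E|\varepsilon_i/\sigma|^{\max(4,q+1)}\le K'$. Moreover, $\max_ih_i\le1/(16N\log n)$.

Assign the observations independently and uniformly to folds $B_1,\dots,B_N$. Let $O$ be a matrix with rows $o_i^T$ whose columns are an orthonormal basis of $V$, and put $G_k=\sum_{i\in B_k}o_io_i^T$. Call the partition *good* if $|B_k|\ge n/(2N)$ and $\lambda_{\min}(G_k)\ge1/(2N)$ for all $k$. If it is not good, accept $H_0$.

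For a good partition, $Z_k=OG_k^{-1}O^T1_{B_k}Y$ is the least squares prediction from fold $k$. Define

$$f^\sharp(z_1,\dots,z_q)=\frac1{q!}\sum_{\emptyset\ne A\subset\{1,\dots,q\}}(-1)^{q-|A|}|A|^q\,f\Big(\frac1{|A|}\sum_{k\in A}z_k\Big).\tag{4.1}$$

This polarization formula removes polynomial bias by means of independent copies, in the spirit of Nemirovski (2000).

For each fold $B$ in turn, let $\mathcal E$ consist of the vectors supported on $B$ and orthogonal to $V$. Let $\hat f$ be $f^\sharp$ evaluated at the predictions from the first $q$ other folds, and $\tilde f$ the same for the last $q$. Reject if, for some $B$ and some $S$ in (2.2),

$$T(S)>d+C_2\{d/\alpha(S)\}^{1/2}.$$

**Theorem 4.** *Assume C4, and take $t=1$ and $J_0=J_*(1)$. There are $C_1,C_2,n_0$, depending only on $(s,K,K',\alpha,\alpha')$, such that for $n\ge n_0$ this test has level at most $\alpha$, and has power at least $1-\alpha'$ whenever C1 and C2 hold and*

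$$R^2\ge C_1\Big(n^{1/(4s+1)}+\sqrt p+\sum_{i=1}^nh_i^s\Big).$$

If $K'$ admits the normal law, this bound is optimal in the sense of Theorem 3, except possibly for the factor $(\log n)^s$ in the last term.

## 5. Application to Two-Way Tables

Consider an $I\times I$ table with one observation per cell, and let $V$ be the additive tables. The alternative says that the means are additive after an unknown transformation. This is a nonparametric form of the problem of Tukey (1949).

**Corollary 1.** *Assume C3, and let $s\ge3/2$. As $I\to\infty$ through even values, $Q^*(V)\asymp\sqrt I$. If the requirement $|\eta'|\ge1/K$ is removed from C2, the minimax separation is at least $cI$ for some $c>0$.*

Thus the slope condition changes the order of the problem. Without it, a quadratic link can hide a departure of the same order as the error of the additive fit.

## 6. Concluding Remarks

We have found the worst-case separation rate for testing linearity against smooth links with slope bounded away from zero, over balanced designs with $p\le n^{1-a}$. It is attained by linear projections, with no search over the index.

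The upper bound holds design by design, but the lower bound is a worst-case statement, and particular designs may be easier. We have not determined the rate for $s\le5/4$, or proved a matching lower bound for $p=n^{1-o(1)}$. We do not know whether the logarithmic gain survives when the error law is unknown. The tests use the bound $K$, and their constants have not been optimized or studied numerically.

## Appendix: Proofs

Below, $c$ and $C$ are positive constants that depend only on the fixed parameters of the theorem concerned.

### A.1. A criterion for power

**Lemma 1.** *Assume C1 and C2, and fix $N\ge1$. There are $\kappa=\kappa(s,K,N)>0$ and a function $\phi=\sum_{j\ge0}\phi_j$, with $\phi_j\in\mathcal T_j$ and*

$$|\phi_j^{(k)}(x+\mathrm iy)|\le C2^{j(k-s)}e^{2^j|y|},\qquad k\ge0,\tag{A.1}$$

*with the following property. If $\|1_Br\|^2\ge R^2/N$, $v\perp V$ and $\|v-1_Br\|\le2\kappa R$, then $-\langle v,\phi(L)\rangle\ge2\kappa R^2$.*

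*Proof.* Replacing $u$ by $1-u$ if necessary, assume $\eta'>0$. The interval $\eta([0,1])$ has length between $1/K$ and $K$, and on it $\|\log(\eta^{-1})'\|_{s-1}\le C$. Extend this logarithm to a function of period $4K$ with norm at most $C$, then exponentiate and integrate. This gives an extension $\psi$ of $\eta^{-1}$ with $c\le\psi'\le C$. It is the sum of an affine function and a $4K$-periodic function $\phi$ with $\|\phi\|_s\le C$.

By Jackson's theorem, $\phi$ is uniformly within $C2^{-js}$ of an element of $\mathcal T_j$. Successive differences of these approximants give $\phi_j$ with $\|\phi_j\|_\infty\le C2^{-js}$. As $\phi_j$ has exponential type at most $2^j$, Bernstein's inequalities give (A.1).

Finally, $v$ is orthogonal to the constants, to $L$, and to $\psi(\mu)=u$. Hence

$$-\langle v,\phi(L)\rangle=\langle v,\psi(\mu)-\psi(L)\rangle\ge c\|1_Br\|^2-C\|v-1_Br\|R.$$

This is at least $2\kappa R^2$ for small $\kappa$. ∎

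We argue along sequences. If a power statement in Theorem 2 or 4 failed, the power would stay below $1-\alpha'$ along some sequence of designs and alternatives with

$$n\to\infty,\qquad p/n\to0,\qquad R^2/Q(t)\to\infty.$$

In case (ii) of Theorem 2, the last ratio would still diverge after division by $\sqrt{\log\log n}$. We show that the power tends to one along every such sequence.

Put $\rho=R/\sqrt n$. Since $V$ contains the constants, $\rho\le K$. Let $J$ be the least nonnegative integer with $2^{-Js}\le c_2\rho$, for a small constant $c_2$ fixed below. Then $2^J\asymp\rho^{-1/s}$. As $R^2\ge n^{1/(4s+1)}$, for large $n$ we have

$$2^J\rho\le C,\qquad 2^J\le Cn^{2/(4s+1)}\le\sqrt n.\tag{A.2}$$

Let $x=\log\{1/\alpha(S_J)\}$ for Theorem 2, and $x=1/\alpha(S_J)$ for Theorem 4. If $J_0=J_*(t)$, then $|J-J_0|\le C+\log_2\{R^2/Q(t)\}$, so $x=o(R^2/Q(t))$. In both cases of Theorem 2, $x\le C\log\log n$. Thus in every case

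$$(2^Jx)^{1/2}+x+(px)^{1/2}+\sum_i(h_i/t)^s=o(R^2).\tag{A.3}$$

The critical value of $T(S)$ is at most $d+D(S)$, where

$$D(S_J)=C\{(2^Jx)^{1/2}+x\},\qquad D(S_{J,j})=C2^{j/2}(1+j)x.\tag{A.4}$$

For Theorem 4 this is immediate. For Theorem 2, we use the bounds of Laurent and Massart (2000):

$$P\{\chi_d^2\ge d+2\sqrt{dy}+2y\}\le e^{-y},\qquad P\{\chi_\nu^2\le\nu-2\sqrt{\nu y}\}\le e^{-y}.$$

They show that the critical value at level $e^{-y}$ is at most $d+C(\sqrt{dy}+y)$ when $1\le y=o(\nu)$, which gives (A.4). We take $C$ large enough that $D(S)\ge\max(1,\sqrt d)$.

Put $a_j=1_{I_j}\phi_j(L)$. At coordinate $i$, the sum $\sum_{j\le J}a_j$ omits only terms with $j>J$ or $2^j>(t/h_i)^{1/2}$. So, if $c_2$ is small enough,

$$\Big\|\phi(L)-\sum_{j\le J}a_j\Big\|\le C\sqrt n\,2^{-Js}+C\Big\{\sum_i(h_i/t)^s\Big\}^{1/2}\le\{\kappa/2+o(1)\}R.\tag{A.5}$$

Define $b_j=1_{I_j}\hat\phi_j\in F_j$, $\tilde b_j=1_{I_j}\tilde\phi_j\in\tilde F_j$, and $v=P_{\mathcal E_J}\mu$. Note that $v\perp V$ and $\|v\|\le R$.

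**Lemma 2.** *Suppose $\nu\ge cn$ and that, for a set $B$ with $\|1_Br\|^2\ge R^2/N$,*

*(a) $\|P_{\mathcal E}\mu-1_Br\|=o_P(R)$;*

*(b) $\sum_{j\le J}\langle v,\tilde b_j-a_j\rangle=o_P(R^2)$;*

*(c) $x^{1/2}\sum_{j\le J}2^{j/4}(1+j)^{1/2}\|\tilde b_j-b_j\|=o_P(R^2)$.*

*Then the power tends to one.*

*Proof.* We first show that the largest value of $\|P_S\mu\|^2/D(S)$ over $S\in\{S_J,S_{J,0},\dots,S_{J,J}\}$ diverges in probability. On the event $\|P_{S_J}\mu\|>\kappa R$, this follows from (A.3).

On the complement, (a) allows us to apply Lemma 1 to $v=P_{\mathcal E}\mu-P_{S_J}\mu$. With (A.5) and (b), we obtain $|\sum_j\langle v,\tilde b_j\rangle|\ge\kappa R^2$ outside an event of vanishing probability. Now $P_{\mathcal E_J}\tilde b_j\in S_{J,j}$ and $P_{\mathcal E_J}b_j=0$. Therefore

$$|\langle v,\tilde b_j\rangle|=|\langle\mu,P_{\mathcal E_J}\tilde b_j\rangle|\le\|P_{S_{J,j}}\mu\|\,\|\tilde b_j-b_j\|.$$

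Summing over $j$ and using (c) proves the divergence.

Next condition on the randomization and on the copies of the fit. This fixes all the spaces, and $P_{\mathcal E}\varepsilon$ is independent of the copies given the randomization. Let $S$ attain the maximum and put $\Delta=\|P_S\mu\|^2$. By the fourth moment bound, $\|P_SY\|^2$ has mean $\sigma^2d+\Delta$ and variance at most $C(d+\Delta)$. The analogous statement holds for $\mathcal E$. By Chebyshev's inequality,

$$\|P_SY\|^2=\sigma^2d+\Delta+O_P(\sqrt d+\sqrt\Delta),\qquad \|P_{\mathcal E}Y\|^2/\nu\le\sigma^2+C\rho^2+O_P(n^{-1/2}).$$

By (A.2), $d\rho^2\le C$ and $d\le6\sqrt n$. Hence $\{d+D(S)\}\|P_{\mathcal E}Y\|^2/\nu\le\sigma^2d+O_P(D(S))$. Since $\Delta/D(S)$ diverges, the test rejects with probability tending to one. ∎

### A.2. Proofs of Theorems 1 and 2

Given $U=(U_1,U_2,U_3)$, the vector $P_{\mathcal E}Y$ is independent of $(Z,\tilde Z)$. Under $H_0$ it is centered and isotropic normal in $\mathcal E$. So each $T(S)/\nu$ has conditionally the stated beta law, and (2.3) proves Theorem 1.

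For Theorem 2, we verify Lemma 2 with $N=1$ and $B=\{1,\dots,n\}$. Condition (a) holds because $E\|r-P_{\mathcal E}r\|^2=3pR^2/(n-p)$.

Write $Z=L+\delta+\zeta$ with $\delta=(U_1^*+\mathrm i\sqrt2U_2^*)r$, and similarly $\tilde Z=L+\tilde\delta+\tilde\zeta$. The real and imaginary parts of $\zeta$ and $\tilde\zeta$ are four independent $N(0,2\sigma^2H)$ vectors, independent of $U$.

Say that a complex variable has *proxy* $\tau^2$ if its real and imaginary parts each have moment generating function at most $y\mapsto e^{\tau^2y^2/2}$. The coordinate $(U_k^*r)_i$ is the inner product of $r$ with a uniform vector of length $\sqrt{h_i}$ in $V^\perp$. It therefore has proxy $h_iR^2/(n-p)\le2\rho^2h_i$. So $\delta_i$ and $\tilde\delta_i$ have proxy $4\rho^2h_i$, while $Z_i-L_i$ and $\tilde Z_i-L_i$ have proxy $6K^2h_i$.

If $w$ has proxy $\tau^2$ and $y$ is real, then (A.1) and the Cauchy–Schwarz inequality give

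$$E|\phi_j(y+w)-\phi_j(y)|^2\le C4^{-j(s-1)}E\big(|w|^2e^{2^{j+1}|\operatorname{Im}w|}\big)\le C4^{-j(s-1)}\tau^2e^{4^{j+1}\tau^2}.\tag{A.6}$$

Put $\theta=(4s-5)/\{8(s-1)\}\in(0,1)$, so that $(s-1)(1-\theta)>1/4$. Take $c_*=\theta/\{72K^2(4s+1)\}$ and $\gamma=24K^2c_0$. Then $R^{2\theta}\ge n^{3\gamma}$.

*Condition (c).* By (A.6),

$$E\|b_j-a_j\|^2\le C4^{-j(s-1)}\sum_{i\in I_j}h_i\exp(24K^24^jh_i).$$

The terms with $4^jh_i\le1$ contribute at most $C4^{-j(s-1)}p$. In the other terms the exponential is at most $n^\gamma$, and $4^{-j}<h_i$. They contribute at most

$$Cn^\gamma\min\Big\{4^{-j(s-1)}p,\ \sum_ih_i^s\Big\}\le Cn^\gamma\big(4^{-j(s-1)}R^4\big)^{1-\theta}(R^2t^s)^\theta\le C4^{-j(s-1)(1-\theta)}R^4n^{-\gamma},$$

where we used (A.3). The same bounds hold for $\tilde b_j$. The series in (c) is therefore dominated by a convergent one. The expectation of the left side of (c) is at most $Cx^{1/2}(\sqrt p+R^2n^{-\gamma/2})=o(R^2)$.

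*Condition (b).* For real $\omega$ we have $Ee^{\mathrm i\omega\tilde\zeta_i}=1$. Hence $E(\tilde b_j\mid U)=1_{I_j}\operatorname{Re}\phi_j(L+\tilde\delta)$. By (A.6) and (A.2),

$$E\|E(\tilde b_j\mid U)-a_j\|^2\le C4^{-j(s-1)}p\rho^2.$$

These conditional biases contribute $O_P(R^2\sqrt{p/n})=o_P(R^2)$ to (b).

Given $(U,Z)$, the vector $v$ is fixed and the law of $\tilde\zeta$ is unchanged. The Gaussian Poincaré inequality and (A.1) give

$$\begin{aligned}\operatorname{Var}(\langle v,\tilde b_j\rangle\mid U,Z)&\le2\sigma^2\sum_{i\in I_j}v_i^2\,E\big(|\phi_j'(\tilde Z_i)|^2\mid U\big)\\&\le C4^{-j(s-1)}R^2n^\gamma\exp\big(2^{J+1}\max_i|\tilde\delta_i|\big).\end{aligned}$$

By (A.2) and the proxy bound, $2^J\max_i|\tilde\delta_i|=O_P(\sqrt{\log n})$. Summing standard deviations over $j$, the fluctuation in (b) is $O_P(Rn^\gamma)$. This is $o_P(R^2)$ because $R\ge n^{3\gamma/2}$. ∎

### A.3. Proof of Theorem 4

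Let $\lambda=\max_ih_i$. The matrix Chernoff bound (Tropp (2012)) concerns a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $\lambda$. If the sum has mean $I_p/N$, its smallest eigenvalue is below $1/(2N)$ with probability at most $pe^{-1/(8N\lambda)}$. By C4 this is at most $1/n$. So the partition is good with probability tending to one. We work on this event, where $\nu=|B|-p\ge cn$ for large $n$.

*Level.* Condition on the partition and the other folds, and put $D=C_2\{d/\alpha(S)\}^{1/2}$. Under $H_0$, we have $T(S)\le d+D$ whenever

$$\|P_S\varepsilon\|^2\le\sigma^2(d+D/2)\quad\text{and}\quad\|P_{\mathcal E}\varepsilon\|^2/\nu\ge\sigma^2\frac{d+D/2}{d+D}.$$

By Chebyshev's inequality, these fail with probability at most $Cd/D^2+C/\nu$. There are $O(\log^2n)$ spaces, so the level is at most $C\alpha/C_2^2+o(1)$. This is below $\alpha$ for large $C_2$ and $n$.

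*Conditions (a) and (c).* Write $Z_k=L+\delta_k+M_k\varepsilon$, where $M_k=OG_k^{-1}O^T1_{B_k}$ and $\delta_k=M_kr$. Then

$$\|M_k\|_{\rm op}\le2N,\qquad\sum_l(M_k)_{il}^2=o_i^TG_k^{-1}o_i\le2Nh_i.\tag{A.7}$$

Since $O^Tr=0$, averaging over partitions gives $E\|O^T1_{B_k}r\|^2\le\sum_ih_ir_i^2\le\lambda R^2$. Thus $\max_k\|\delta_k\|=o_P(R)$.

Choose $B=B_k$ to maximize $\|1_Br\|$. Then $\|1_Br\|^2\ge R^2/N$ and $P_{\mathcal E}\mu=1_B(r-\delta_k)$, which proves (a).

For $f(z)=z^m$ with $0\le m\le q$, expand $|A|^{q-m}(\sum_{k\in A}z_k)^m$ in (4.1) as a sum over $q$-tuples from $A$. The alternating sum retains only the tuples with distinct entries. So $f^\sharp$ is the average of the products of $m$ distinct $z_k$. Since (4.1) commutes with translations,

$$Ef^\sharp(y+\zeta_1,\dots,y+\zeta_q)=f(y)\tag{A.8}$$

for independent centered $\zeta_k$ and polynomials $f$ of degree at most $q$.

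The case $m=0$ shows that $\phi_j^\sharp(y,\dots,y)=\phi_j(y)$. Also, $\phi_j^\sharp$ is Lipschitz with constant $C2^{-j(s-1)}$. Therefore

$$\|\tilde b_j-b_j\|\le C2^{-j(s-1)}\max_k\|Z_k-L\|.$$

The maximum is $O_P(\sqrt p+R)$ by (A.7). Now (c) follows from $s>5/4$ and (A.3).

*Condition (b).* Condition on the partition. Removing the shifts $\delta_k$ changes $\sum_jE\tilde b_j$ by at most $C\max_k\|\delta_k\|$ in norm. By (A.7) and the Marcinkiewicz–Zygmund inequality, $E|(M_k\varepsilon)_i|^{q+1}\le Ch_i^{(q+1)/2}$. A Taylor expansion of order $q$ and (A.8) bound the remaining bias at coordinate $i$ by

$$C\sum_{j:\,4^jh_i\le1}2^{j(q+1-s)}h_i^{(q+1)/2}\le Ch_i^{s/2}.$$

Hence $\|\sum_j(E\tilde b_j-a_j)\|=o_P(R)$.

Now condition also on the folds that determine $v$, and put $w=1_{I_j}v$. The variable $\langle v,\tilde b_j\rangle$ is a fixed linear combination of terms $\Phi=\langle w,\phi_j(z+M\varepsilon)\rangle$. Here $z$ is fixed, and $M$ satisfies the bounds in (A.7) and involves only the last $q$ folds. We have

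$$|\partial_l^2\Phi|\le e_l:=\|\phi_j''\|_\infty\sum_i|w_i|M_{il}^2.$$

Let $\Phi_l$ and $g_l$ be $\Phi$ and $\partial_l\Phi$ evaluated with $\varepsilon_l$ set to zero. Both are independent of $\varepsilon_l$. Moreover, $|\Phi-\Phi_l-\varepsilon_lg_l|\le\varepsilon_l^2e_l$ and $|g_l-\partial_l\Phi|\le|\varepsilon_l|e_l$. The Efron–Stein inequality gives

$$\operatorname{Var}\Phi\le\sum_lE(\Phi-\Phi_l)^2\le CE\|\nabla\Phi\|^2+C\sum_le_l^2.$$

The first term on the right is at most $C4^{-j(s-1)}R^2$. By the Cauchy–Schwarz inequality and (A.7), the second is at most $C\|\phi_j''\|_\infty^2\sum_iw_i^2h_i$. This has the same bound, because $h_i\le4^{-j}$ on $I_j$. So the fluctuation in (b) is $O_P(R)$, and Lemma 2 applies. ∎

### A.4. Proof of Theorem 3

The upper bound follows from Theorems 1 and 2. For the lower bound it suffices to treat the largest of the three terms. In each case we give a design and a prior that, with probability tending to one, produces alternatives with $R^2$ of the required order. Its mixture law will be within total variation distance $(1-\alpha-\alpha')/2$ of a mixture of null laws, which rules out a test with the required errors. All the alternatives have $\sigma=1$.

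The first two cases use a standard bound. Suppose $\mu=\mu_0+\sum_l\theta_lv_l$, with $\mu_0\in V$, independent random signs $\theta_l$, and vectors $v_l$ with disjoint supports. Then the chi-squared divergence of the mixture from $N(\mu_0,I_n)$ is

$$\prod_l\cosh(\|v_l\|^2)-1\le\exp\Big(\frac12\sum_l\|v_l\|^4\Big)-1.\tag{A.9}$$

**The first term.** This is Ingster's construction. Let $V$ be spanned by the constants and $u=(i/n)_{i\le n}$, so that $h_i\le4/n$. Take $M=\lceil n^{2/(4s+1)}\rceil$, a smooth function $\chi\ne0$ supported in $(0,1)$, and

$$\eta(y)=y+cM^{-s}\sum_{l=1}^M\theta_l\chi(My-l+1).$$

Here $\|v_l\|^2\asymp c^2nM^{-2s-1}$. For small $c$, C2 holds and (A.9) is small. Also, $E\|H\sum_l\theta_lv_l\|^2\le2\max_l\|v_l\|^2$. So $R^2\asymp nM^{-2s}\asymp n^{1/(4s+1)}$ with probability tending to one.

**The second term.** If this term is largest, then $p\to\infty$. Put $M=\lfloor p/4\rfloor$ and $k=\lfloor n/(8M)\rfloor$. Use an additive $2\times2M$ layout with $k$ observations per cell, and give the remaining observations a separate intercept. The dimension is $2M+2\le p$, and the leverages are at most $\max(1/k,2/n)\le4p/n$.

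Fix a link satisfying C2 with slope $1$ on $[0,1/3]$ and slope $1+c'$ on $[2/3,1]$, where $c'>0$. Give the rows index values $1/6$ and $5/6$. Add the effects $\theta_ly$ and $-\theta_ly$ in columns $2l-1$ and $2l$, where $y^2=c/(k\sqrt M)$. Outside the layout take $u_i=1/2$.

Then $\|v_l\|^2\asymp c/\sqrt M$, so (A.9) is small for small $c$. The interaction equals $\pm c'y/2$ in every cell. Hence $R^2=c'^2c\sqrt M\asymp\sqrt p$.

**The third term.** We make an oscillating link imitate extra normal noise. The argument uses moment matching, as in Lepski, Nemirovski, and Spokoiny (1999), on a design in which the phases of the oscillation are nearly independent. Put $\ell=\lceil80/a\rceil$. If the third term is largest, then $n^a\le n/p\le n^{4/5}$.

*Step 1: the design.* Choose a prime $m$ between $(n/p)^{1/10}$ and twice that number, and put $b=m^{12}$. Then $b=o(n)$. A block has $b$ observations, indexed by the polynomials $f$ of degree at most $11$ over $\mathbb F_m$. It has one factor for each $z\in\mathbb F_m$, set at level $f(z)$.

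Any two factors are orthogonal. So the main-effects model on a block has hat matrix

$$H_0(f,\bar f)=\frac{1-m+m\,\#\{z:f(z)=\bar f(z)\}}{b}.$$

Its diagonal entries equal $h=(m^2-m+1)/b$, and $2^{-11}p/n\le h\le m^{-10}\le p/n$. Distinct polynomials agree in at most $11$ points, so the other entries are at most $22h/m$ in absolute value. For large $n$, every nonzero $\mathbf k\in\mathbb Z^b$ with at most $\ell$ nonzero entries therefore satisfies

$$\|H_0\mathbf k\|^2=\mathbf k^TH_0\mathbf k\ge h(1-22\ell/m)\|\mathbf k\|^2\ge h/2.\tag{A.10}$$

Take $\lfloor n/b\rfloor-1$ blocks with separate parameters. The remaining observations, between $b$ and $2b$ in number, get their own intercept. The dimension is at most $nm^{-10}\le p$, so the design lies in $\mathcal D(n,p)$.

*Step 2: the link.* There is a smooth $2\pi$-periodic function $G$ whose first $\ell$ moments over a period equal those of $N(0,1)$. To see this, start from a step function whose values $x_j$ and relative step lengths $\pi_j$ are the nodes and weights of $\ell$-point Gauss–Hermite quadrature. Its first $\ell$ moments are correct. As functions of the $x_j$, they have the nonsingular Jacobian $(k\pi_jx_j^{k-1})_{k,j\le\ell}$. Mollifying the steps slightly changes the coefficients of this polynomial map arbitrarily little. By the inverse function theorem, the $x_j$ can then be adjusted to restore the moments.

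Define

$$\omega^2=16(\ell+2)\frac{\log n}{h},\qquad\tau=c\,\omega^{-s},\qquad\eta(y)=y+\tau G\{\omega(y-1/2)\}.$$

For small $c$, C2 holds. Moreover,

$$b\tau^2\le bh^s\le m^{12-10s}\le m^{-1/2}\le n^{-a/20}.\tag{A.11}$$

*Step 3: the priors.* Independently in each block, take $u=1/2+w$ with $w\sim N(0,H_0)$. As $h\le n^{-a}$, C1 holds with probability tending to one. Under the alternative, a block has

$$Y-1/2=w+g+\xi,\qquad g=\tau G(\omega w),\qquad\xi\sim N(0,I_b).$$

Under the null take $\mu=u$ and $\sigma^2=1+\tau^2$. This amounts to replacing $g$ by an independent $\bar g\sim N(0,\tau^2I_b)$.

The remaining observations have mean $\eta(1/2)$ under both hypotheses. They contribute a Kullback–Leibler divergence of $O(b\tau^4)=o(1)$.

*Step 4: total variation.* Consider one block, and use the law of $y=w+\xi$ as reference measure. The density of the alternative is $E\{\exp(\langle g,\xi\rangle-\|g\|^2/2)\mid y\}$, and that of the null is the same with $\bar g$. Expand in Hermite polynomials:

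$$\exp(\langle g,\xi\rangle-\|g\|^2/2)=\sum_{\mathbf j\in\mathbb N_0^b}g^{\mathbf j}\,\mathrm{He}_{\mathbf j}(\xi)/\mathbf j!.$$

Given $g$, the terms with $|\mathbf j|>\ell$ have squared $L^2$ norm $\sum_{k>\ell}\|g\|^{2k}/k!$. So their $L^1$ norm is at most

$$E\big(\|g\|^{\ell+1}e^{\|g\|^2/2}\big)\le C(b\tau^2)^{(\ell+1)/2}\le Cn^{-2},$$

by (A.11). The same bound holds for $\bar g$.

For $|\mathbf j|\le\ell$, expand the powers of $G$ in Fourier series. By moment matching, the constant term of $g^{\mathbf j}$ is $E\bar g^{\mathbf j}$. Hence

$$g^{\mathbf j}-E\bar g^{\mathbf j}=\tau^{|\mathbf j|}\sum_{\mathbf k\ne0}c_{\mathbf k}e^{\mathrm i\omega\langle\mathbf k,w\rangle},\qquad\sum_{\mathbf k}|c_{\mathbf k}|\le C,\tag{A.12}$$

where each $\mathbf k$ has at most $\ell$ nonzero entries. Put $z=\omega H_0\mathbf k$. By (A.10), $\|z\|^2\ge8(\ell+2)\log n$.

Given $y$, the vector $\xi=y-w$ is normal with covariance $H_0/2$. Completing the square gives

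$$\big|E\{e^{\mathrm i\omega\langle\mathbf k,w\rangle}\mathrm{He}_{\mathbf j}(\xi)\mid y\}\big|=e^{-\|z\|^2/4}\,\big|E\{\mathrm{He}_{\mathbf j}(\xi-\mathrm iz/2)\mid y\}\big|.$$

The expectation of the right side is at most

$$C(1+\|z\|)^\ell e^{-\|z\|^2/4}\le Ce^{-\|z\|^2/8}\le Cn^{-\ell-2}.$$

There are at most $n^\ell$ indices $\mathbf j$ with $|\mathbf j|\le\ell$. Thus the total variation distance is $O(n^{-2})$ for one block, and $o(1)$ for the whole sample.

*Step 5: separation.* Since $Ee^{\mathrm i\omega\langle\mathbf k,w\rangle}=e^{-\|z\|^2/2}$, (A.12) shows that each entry of $E(gg^T)-\tau^2I_b$ is $O(\tau^2n^{-2})$. Therefore $E\|(I_b-H_0)g\|^2=b\tau^2\{1+o(1)\}$. These squared norms are independent across blocks and bounded by $Cb\tau^2$, and the number of blocks diverges. So with probability tending to one,

$$R^2\ge n\tau^2/2\asymp n\{p/(n\log n)\}^s.\qquad∎$$

### A.5. Proof of Corollary 1

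Here $n=I^2$, $p=2I-1$ and $h_i\le2/I$. For $s\ge3/2$, Theorems 1 and 2 give $Q^*(V)\le C\sqrt I$. For the reverse bound, use the second construction in A.4 with $M=k=I/2$, placing half of the rows at each of the two index values. Both (A.9) and the value of $R^2$ are unchanged.

Without the slope condition, take $\eta(x)=(x-1/2)^2$ and $u_{kl}=1/2+y(\theta_k+\vartheta_l)$, with independent random signs and $4y^4=c/I$. Then $\mu_{kl}=2y^2+2y^2\theta_k\vartheta_l$, so $R^2=cI\{1-o_P(1)\}$. Let primes denote independent copies. The second moment of the likelihood ratio against the constant mean $2y^2$ is

$$E\exp\Big\{\frac cI\langle\theta,\theta'\rangle\langle\vartheta,\vartheta'\rangle\Big\}\le E\exp\Big\{\frac{c^2}{2I}\langle\theta,\theta'\rangle^2\Big\}\le(1-c^2)^{-1/2}.$$

This is arbitrarily close to one for small $c$. ∎

## References

Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* **31**, 225-251.

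Fan, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. *J. Amer. Statist. Assoc.* **91**, 674-688.

Fan, J. and Huang, L.-S. (2001). Goodness-of-fit tests for parametric regression models. *J. Amer. Statist. Assoc.* **96**, 640-652.

Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *Ann. Statist.* **33**, 840-870.

Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. *J. Roy. Statist. Soc. Ser. B* **78**, 1013-1035.

Hu, Y., Li, H. and Xia, X. (2026). Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. In *Proc. 22nd Conference on Learning Theory.*

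Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302-1338.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221-253.

Li, G., Peng, H., Dong, K. and Tong, T. (2014). Simultaneous confidence bands and hypothesis testing for single-index models. *Statist. Sinica* **24**, 937-955.

Liang, F., Wang, C., Huang, J. and Zhu, L. (to appear). A conditionally studentized test for high-dimensional parametric regression via sample splitting. *Statist. Sinica*, doi:10.5705/ss.202025.0183.

Milliken, G. A. and Graybill, F. A. (1970). Extensions of the general linear hypothesis model. *J. Amer. Statist. Assoc.* **65**, 797-807.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. **1738**. Springer, Berlin.

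Ramsey, J. B. (1969). Tests for specification errors in classical linear least-squares regression analysis. *J. Roy. Statist. Soc. Ser. B* **31**, 350-371.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* **110**, 597-614.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Shah, R. D. and Bühlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. *J. Roy. Statist. Soc. Ser. B* **80**, 113-135.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24**, 2477-2498.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18**, 4335-4358.

Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.

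Tan, F. and Zhu, L. (2019). Adaptive-to-model checking for regressions with diverging number of predictors. *Ann. Statist.* **47**, 1960-1994.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Tukey, J. W. (1949). One degree of freedom for non-additivity. *Biometrics* **5**, 232-242.
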